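# Stable Independence and the Size of Perfect Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The stable independences of a probability distribution are those that no further evidence can destroy. It is known that they always have a discrete perfect model, and that binary variables do not always suffice for such a model. We determine how many states are needed. For $n$ variables the worst case is $2^{\Theta(3^{n/3})}$, both for the states of a single variable and for the joint states of positive probability. Our lower and upper bounds on the exponent differ by a factor $3+o(1)$. We further show that nearly the same growth occurs for relations that are generated by $O(n)$ stable statements. A compact representation of independence can thus force every distribution that realises it to be doubly exponentially large.

## 1 Introduction

A representation of independence is meant to describe probability distributions. Given a represented relation, it is therefore natural to ask for a *perfect model*, that is, a distribution with exactly the represented independences, and to ask how large such a model has to be. For Bayesian networks the answer is reassuring, since binary variables always suffice [7]. For arbitrary relations there is no computable bound on the number of states. Such a bound would make the implication problem for conditional independence decidable by the theory of real closed fields, contrary to a result of Li [5].

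De Waal and van der Gaag [11] singled out the *stable* statements of a relation, which remain valid when the conditioning set grows, and used them to shorten its representation. Relations that consist of such statements only had been studied by Matúš [6] under the name ascending. Niepert, Van Gucht and Gyssens gave a complete axiomatisation of probabilistic stable independence [9]. They also showed that every relation closed under their axioms has a discrete perfect model, and that some of these relations have no binary one [10]. Combining one independent source for each required dependence, in the manner of [4], gives a model with at most $2^{2^{n-1}}$ states per variable. To our knowledge, nothing more has been established between these two extremes.

In this paper we show that the number of states needed is $2^{\Theta(3^{n/3})}$. The exponent is governed by the largest number of maximal cliques in a graph, as determined by Moon and Moser [8]. For the lower bound we identify relations in which no two dependences can share a source of randomness. For the upper bound we show that all other dependences can be made to share their sources with a small family of maximal ones, at negligible cost. We then compare the size of a perfect model with the complexity of representation from [11], and find that the first can be doubly exponential while the second is linear.

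The paper is organised as follows. Section 2 recalls stable independence and defines the quantities that we study. Section 3 describes stable relations by hypergraphs. We prove the lower bound in Section 4, and in Section 5 we construct small perfect models and state the main theorem. Section 6 deals with relations of low complexity, and Section 7 concludes the paper.

## 2 Stable Independence Revisited

Let $N=\{1,\ldots,n\}$ index the variables. A *triplet* $\langle A,B|K\rangle$ consists of pairwise disjoint subsets of $N$, with $A$ and $B$ non-empty, and a *relation* is a set of triplets. We write $AB$ for $A\cup B$ and $i$ for $\{i\}$. Logarithms are to base 2.

A *distribution* $P$ is the law of a vector $\xi=(\xi_i)_{i\in N}$ of random variables with finitely many values. The set of values that $\xi_A$ takes with positive probability is denoted by $\Omega_A$, and $\Omega=\Omega_N$ is the *support*. We abbreviate $\Pr(\xi_A=x_A)$ to $p(x_A)$. The relation $\mathcal I_P$ consists of the triplets $\langle A,B|K\rangle$ for which $\xi_A$ and $\xi_B$ are independent given $\xi_K$.

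The following concepts are taken from [11].

**Definition 2.1** *A triplet $\langle A,B|K\rangle$ is* stable *in $\mathcal I_P$ if $\langle A,B|K'\rangle\in\mathcal I_P$ whenever $K\subseteq K'\subseteq N\setminus AB$. The stable triplets form the* stable part *$\mathcal S_P$.*

Every stable part is a *stable semi-graphoid*, which means that it is closed under the rules

- *symmetry:* $\langle A,B|K\rangle\to\langle B,A|K\rangle$;
- *decomposition:* $\langle A,BW|K\rangle\to\langle A,B|K\rangle$;
- *strong union:* $\langle A,B|K\rangle\to\langle A,B|KW\rangle$;
- *contraction:* $\langle A,W|K\rangle\wedge\langle A,B|WK\rangle\to\langle A,BW|K\rangle$.

The last two rules imply *composition*: $\langle A,B|K\rangle\wedge\langle A,W|K\rangle\to\langle A,BW|K\rangle$. The closure of a set $\mathcal D$ of triplets under the rules is written $\mathrm{stab}(\mathcal D)$. The *complexity* $\mathrm{com}_{stab}(\mathcal I)$ of a stable semi-graphoid $\mathcal I$ is the least cardinality of a set $\mathcal D$ with $\mathrm{stab}(\mathcal D)=\mathcal I$.

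Not every stable semi-graphoid arises from a distribution, since probabilistic stable independence obeys one further rule [9]. Our question concerns those that do.

**Definition 2.2** *A distribution $P$ is a* perfect model *of $\mathcal I$ if $\mathcal I_P=\mathcal I$. Consider all stable semi-graphoids on $N$ that have a perfect model. Then,*

- *$q(n)$ is the least number such that each of them has a perfect model with $|\Omega_i|\le q(n)$ for all $i\in N$;*
- *$\sigma(n)$ is the least number such that each of them has a perfect model with $|\Omega|\le\sigma(n)$.*

Our bounds are expressed in the largest product $g(n)$ of positive integers whose sum is at most $n$. For $n\ge2$ this maximum is attained with factors 2 and 3 that sum to $n$, and

$$g(3m)=3^m,\qquad g(3m+1)=4\cdot3^{m-1},\qquad g(3m+2)=2\cdot3^m .$$

In particular, $g(n+3)=3g(n)$ and $0.9\cdot 3^{n/3}\le g(n)\le3^{n/3}$ for $n\ge2$.

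## 3 Stable Relations and Hypergraphs

In this section we describe stable parts by families of sets. Up to complementation, this description is the lattice description of Niepert et al. [9]. We derive it at the level of individual outcomes, which is the form that we need later on.

**Definition 3.1** *A* hypergraph *$\mathcal H$ is a family of subsets of $N$, called* edges, *each with at least two elements. The relation $\mathcal I(\mathcal H)$ consists of the triplets $\langle A,B|K\rangle$ for which no edge meets both $A$ and $B$ and is disjoint from $K$.*

*A pair of distinct elements $i,j\in T$ is* covered in $T$ *if some edge $S$ satisfies $\{i,j\}\subseteq S\subseteq T$. The hypergraph is* closed *if every set $T$ with $|T|\ge2$, all of whose pairs are covered in $T$, is an edge.*

Adding all such sets $T$ to a hypergraph produces a closed hypergraph and leaves $\mathcal I(\mathcal H)$ unchanged. Note also that the pair $i,j$ fails to be covered in $T$ iff $\langle i,j|N\setminus T\rangle\in\mathcal I(\mathcal H)$.

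**Definition 3.2** *Let $P$ be a distribution and let $x\in\Omega$. The* factors *$\theta_S(x)>0$, for $\varnothing\ne S\subseteq N$, are the unique numbers with*

$$p(x_A)=\prod_{S:\,S\cap A\neq\varnothing}\theta_S(x)\qquad\text{for all }A\subseteq N. \tag{1}$$

*The hypergraph $\mathcal H_P$ consists of the sets $S$ with $|S|\ge2$ for which $\theta_S$ is not identically 1 on $\Omega$.*

The factors exist and are unique because (1) is equivalent to the triangular system $p(x)/p(x_{N\setminus T})=\prod_{\varnothing\neq S\subseteq T}\theta_S(x)$, for $T\subseteq N$. In particular,

$$\theta_i(x)=p(x)/p(x_{N\setminus i})\le1. \tag{2}$$

The expectations of the quantities $-\log\theta_S$ are the atoms of Yeung's $I$-measure [12]. From (1) we find for every triplet that

$$\frac{p(x_{AK})\,p(x_{BK})}{p(x_{ABK})\,p(x_K)}=\prod_{\substack{S:\ S\cap K=\varnothing,\\ S\cap A\ne\varnothing,\ S\cap B\ne\varnothing}}\theta_S(x). \tag{3}$$

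The triplet belongs to $\mathcal I_P$ iff the left-hand side equals 1 throughout $\Omega$. It suffices to check the support here, since a probability distribution that agrees with that of $\xi_{ABK}$ on $\Omega_{ABK}$ has no mass left elsewhere.

**Lemma 3.3** *For every distribution $P$ we have $\mathcal S_P=\mathcal I(\mathcal H_P)$. If all factors of $P$ are at most 1, then also $\mathcal I_P=\mathcal I(\mathcal H_P)$.*

*Proof.* By (3), $\mathcal I(\mathcal H_P)\subseteq\mathcal I_P$. As $\mathcal I(\mathcal H_P)$ is closed under strong union, its triplets are stable. Conversely, let $\langle A,B|K\rangle$ be stable, and let $i\in A$, $j\in B$ and $\{i,j\}\subseteq T\subseteq N\setminus K$. Since $\mathcal S_P$ is closed under decomposition and strong union, $\langle i,j|N\setminus T\rangle\in\mathcal I_P$. By (3), therefore, $\prod_{\{i,j\}\subseteq S\subseteq T}\theta_S=1$. Induction on $|T|$ gives $\theta_T=1$ for all these sets $T$, and so $\langle A,B|K\rangle\in\mathcal I(\mathcal H_P)$.

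For the second claim, a product of positive numbers that are at most 1 equals 1 only if each of them does. $\square$

We shall build distributions by adding one random bit at a time. Whether a variable sees the new bit may depend on the value that it already has.

**Definition 3.4** *Let $P$ be a distribution. A* switch *for $i$ is a function $s_i:\Omega_i\to\{0,1\}$. Given a switch for each variable, the* audience *at $x\in\Omega$ is $O(x)=\{i\mid s_i(x_i)=1\}$. To* add a bit *with these switches is to replace every $\xi_i$ by $(\xi_i,\,s_i(\xi_i)\,\zeta)$, where $\zeta$ is uniform on $\{0,1\}$ and independent of $\xi$. If the audience is always the same set $C$, we say that the bit is* shown to *$C$.*

**Lemma 3.5** *Let $P$ be obtained from constant variables by adding $r$ bits in succession. Let $\mathcal H$ be the family of all sets with at least two elements that occur, with positive probability, as the audience of one of these bits. Then, $P$ is a perfect model of $\mathcal I(\mathcal H)$. Moreover, $|\Omega|\le2^r$ and $|\Omega_i|\le 2^{r_i}$, where $r_i$ is the number of bits for which the switch of $i$ is not identically 0.*

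*Proof.* Consider the addition of one bit, and let $x'$ be a point of the new support that extends $x\in\Omega$. The new probability of $x'_A$ is $p(x_A)/2$ if $A$ meets $O(x)$, and $p(x_A)$ otherwise. By the uniqueness in (1), the factor of $O(x)$ is halved, if this set is non-empty, and all other factors stay the same. Initially all factors are 1. At the end they are therefore at most 1, and $\mathcal H_P=\mathcal H$. Lemma 3.3 gives the first claim. Each bit at most doubles $|\Omega|$ and $|\Omega_i|$, and it leaves $|\Omega_i|$ unchanged if $s_i$ is identically 0. $\square$

Showing one bit to every edge of a hypergraph $\mathcal H$ yields a perfect model of $\mathcal I(\mathcal H)$. Together with Lemma 3.3 this recovers the existence result of [10]. The following three classes of relations thus coincide: the stable parts of distributions, the stable semi-graphoids that have a perfect model, and the relations $\mathcal I(\mathcal H)$ with $\mathcal H$ closed.

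## 4 Relations That Need Many States

One bit per edge is in general more than is needed. We now identify hypergraphs for which nothing can be saved.

**Definition 4.1** *A closed hypergraph $\mathcal H$ is* rigid *if all edges have at least three elements and, for every edge $S$, the sets $T\setminus S$ with $T\in\mathcal H\setminus\{S\}$ are pairwise distinct and have at least two elements each.*

The distinctness requirement is the one that defines cancellative families in extremal set theory [2]. Note that no edge of a rigid hypergraph contains another.

We need two lemmas. The first says that the support of a model can be traversed in small steps. For $M\subseteq N$, an *$M$-move* is a step between two points of $\Omega$ that agree outside $M$.

**Lemma 4.2** *Let $\mathcal H$ be closed and let $\mathcal I(\mathcal H)\subseteq\mathcal I_P$. Then, any two points of $\Omega$ are connected by a sequence of $M$-moves in which each $M$ is an edge or a singleton.*

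*Proof.* Let $x,y\in\Omega$ differ exactly on the set $D$. We use induction on $|D|$. If $|D|\le1$ or $D\in\mathcal H$, there is nothing to prove. Otherwise some pair $i,j\in D$ is not covered in $D$, so that $\xi_i$ and $\xi_j$ are independent given $\xi_{N\setminus D}$. Hence there is a point $w\in\Omega$ that agrees with $x$ and $y$ outside $D$ and has $w_i=x_i$ and $w_j=y_j$. Each of $x$ and $y$ differs from $w$ on a proper subset of $D$. $\square$

The second lemma is a form of the double Markov property [1, Problem 16.25].

**Lemma 4.3** *Let $\alpha,\beta,\gamma$ be random variables with finitely many values, any two of which are independent given the third. Then, there is a function $\upsilon$ of $\alpha$ such that*

$$\frac{\Pr(\alpha=a)\Pr(\beta=b)}{\Pr(\alpha=a,\beta=b)}=\Pr\big(\upsilon=\upsilon(a)\big)$$

*for every pair $(a,b)$ of positive probability.*

*Proof.* Let $\upsilon$ be the conditional law of $\alpha$ given $(\beta,\gamma)$. By two of the hypotheses, $\upsilon$ is a function of $\beta$ alone and also of $\gamma$ alone. By the third, $\upsilon$ is then independent of itself given $\alpha$, so it is a function of $\alpha$. Let $u$ be its value at $(a,b)$. All values of $\beta$ at which $\upsilon=u$ give the same conditional law of $\alpha$. Hence $\Pr(\alpha=a\mid\beta=b)=\Pr(\alpha=a\mid\upsilon=u)=\Pr(\alpha=a)/\Pr(\upsilon=u)$. $\square$

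The next theorem assumes only that the stable part of $P$ is the given relation. The distribution is allowed to have further, unstable independences.

**Theorem 4.4** *Let $\mathcal H$ be rigid and let $\mathcal S_P=\mathcal I(\mathcal H)$. If a set $A\subseteq N$ meets $k$ edges of $\mathcal H$, then $|\Omega_A|\ge2^k$.*

*Proof.* We first verify that $\mathcal H_P=\mathcal H$. By Lemma 3.3 the two hypergraphs define the same relation, so they cover the same pairs in every set. Since $\mathcal H$ is closed, $\mathcal H_P\subseteq\mathcal H$. Every edge of $\mathcal H$ contains an edge of $\mathcal H_P$, and must be equal to it because no edge of $\mathcal H$ contains another. Thus only the factors of edges and of singletons can differ from 1.

*Step 1. Let $T$ be an edge, and let $M$ be a singleton or an edge other than $T$. Then, $\theta_T(x)$ depends only on $x_{N\setminus M}$.*

Group the factors $\theta_R$ in (1) according to the set $R\setminus M$. By uniqueness, the factor of a non-empty set $D\subseteq N\setminus M$ in the distribution of $\xi_{N\setminus M}$ equals

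$$\prod_{R:\ R\setminus M=D}\theta_R(x).$$

This product therefore depends only on $x_{N\setminus M}$. Take $D=T\setminus M$. As $|D|\ge2$, no singleton $R$ occurs in the product. The only edge that occurs is $T$. If $M$ is an edge, this is part of Definition 4.1. If $M$ is a singleton, it holds because any set $R$ in the product is comparable with $T$. So the product equals $\theta_T(x)$.

*Step 2. For every edge $S$ we have $\mathrm E\,[\,1/\theta_S(\xi)\mid\xi_{N\setminus S}\,]\ge2$ everywhere.*

Fix distinct $i,j,l\in S$ and a value $z\in\Omega_{N\setminus S}$. No edge is properly contained in $S$. Conditionally on $\xi_{N\setminus S}=z$, any two of $\xi_i,\xi_j,\xi_l$ are therefore independent given the third. For the same reason, the right-hand side of (3) for the triplet $\langle i,j|N\setminus S\rangle$ reduces to $\theta_S(x)$. Lemma 4.3 now provides a function $\upsilon_z$ of $\xi_i$ such that

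$$\theta_S(x)=\Pr\big(\upsilon_z(\xi_i)=\upsilon_z(x_i)\ \big|\ \xi_{N\setminus S}=z\big)$$

for all $x\in\Omega$ with $x_{N\setminus S}=z$. Let $r(z)$ be the number of values that $\upsilon_z(\xi_i)$ takes given $z$. It follows that

$$\mathrm E\,[\,1/\theta_S(\xi)\mid\xi_{N\setminus S}=z\,]=r(z),\qquad\text{and}\qquad\theta_S(x)=1\iff r(x_{N\setminus S})=1 .$$

The property $\theta_S(x)=1$ is thus preserved by $S$-moves. By Step 1 it is also preserved by the moves of all other edges and of singletons. By Lemma 4.2 it holds everywhere on $\Omega$ or nowhere. Since $S\in\mathcal H_P$, it holds nowhere, and $r(z)\ge2$ for all $z$.

*Step 3.* Let $\mathcal F$ be the family of edges that meet $A$. From (1) and (2) we have

$$|\Omega_A|=\mathrm E\Big[\frac1{p(\xi_A)}\Big]\ \ge\ \mathrm E\Big[\prod_{T\in\mathcal F}\frac1{\theta_T(\xi)}\Big].$$

Choose $S\in\mathcal F$ and condition on $\xi_{N\setminus S}$. By Step 1 this fixes all terms of the product with $T\ne S$. By Step 2 the expectation is then at least twice the corresponding expectation for $\mathcal F\setminus\{S\}$. Removing the $k$ edges one after another gives $|\Omega_A|\ge2^k$. $\square$

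The bound of the theorem is attained, for all $A$ simultaneously, by showing one bit to every edge.

The requirement $|T\setminus S|\ge2$ cannot be dropped. Consider the edges $\{1,3,4\}$ and $\{2,3,4\}$. Show a first bit to $\{1,3,4\}$. Give a second bit the audience $\{2,3,4\}$ if the first bit is 1, and the audience $\{2\}$ otherwise. By Lemma 3.5 this is a perfect model. Variable 3 lies in two edges, but has only three states.

It remains to find large rigid hypergraphs. Let $N$ be partitioned into non-empty parts. A *transversal* is a set with exactly one element from each part. A *code* is a non-empty family of transversals, any two of which differ in at least two parts.

**Lemma 4.5** *A code over at least three parts is a rigid hypergraph.*

*Proof.* Suppose that $|T|\ge 2$ and that all pairs of $T$ are covered in $T$. Then $T$ contains an edge and has at most one element in each part, so $T$ is that edge. The code is therefore closed. For distinct edges $S$ and $T$ we have $|T\setminus S|\ge2$ by definition. Finally, $T$ is recovered from $S$ and $T\setminus S$ by taking the element of $S$ in every part that $T\setminus S$ misses. $\square$

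Suppose that all parts have at most three elements and that the first part has exactly three. Label the elements of each part with distinct residues modulo 3. The transversals whose labels sum to 0 form a code, which we call a *parity code*. Its cardinality is the product of the sizes of all parts other than the first.

**Corollary 4.6** *For $n\ge7$ we have $\log\sigma(n)\ge g(n)/3$ and $\log q(n)\ge g(n-1)/3$.*

*Proof.* Take a first part of size 3, and split the other $n-3$ variables into parts of size 2 or 3 with product $g(n-3)=g(n)/3$. Apply Theorem 4.4 to the parity code, with $A=N$.

For the second bound, take a first part of size 3 and a part $\{v\}$. Split the other $n-4$ variables into parts of size 2 or 3 with product $g(n-4)=g(n-1)/3$. Every edge of the parity code contains $v$, and we apply the theorem with $A=\{v\}$. $\square$

Already on 19 variables, for instance, there is a stable relation in every perfect model of which some variable has at least $2^{243}$ states.

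## 5 Construction of a Perfect Model

A closed hypergraph can have nearly $2^n$ edges. We show that it has at most $g(n)$ edges that are maximal under inclusion. We then construct a perfect model that spends one bit on each maximal edge and comparatively few bits on everything else.

### 5.1 Counting edges

The proof of the following lemma uses the symmetrisation of Zykov [13], in the form with uncovered pairs that is familiar from hypergraph Lagrangians [3]. Applied to the cliques of a graph, part (a) is the bound of Moon and Moser [8].

**Lemma 5.1** *Let $\mathcal H$ be closed and let $\mathcal F\subseteq\mathcal H$. Suppose that every edge of $\mathcal H$ contains at most $t$ members of $\mathcal F$. Then,*

*(a) $|\mathcal F|\le t\,g(n)$;*

*(b) if all members of $\mathcal F$ contain a variable $v$, then $|\mathcal F|\le t\,g(n-1)$;*

*(c) if $\big|\,|S|-n/3\,\big|\ge d$ for all $S\in\mathcal F$, then $|\mathcal F|\le t\cdot3^{n/3}(8/9)^d$.*

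*Proof.* Assume that $\mathcal F\ne\varnothing$. We consider

$$f(w)=\sum_{S\in\mathcal F}\prod_{i\in S}w_i$$

on the vectors $w$ of non-negative integers with $\sum_i w_i\le n$. In case (b) we also require $w_v=1$. Among the vectors that maximise $f$, choose one for which $T=\{i\mid w_i>0\}$ is smallest. We have $f(w)\ge f(1,\ldots,1)=|\mathcal F|>0$, so $|T|\ge2$.

Suppose that a pair $a,b\in T$ is not covered in $T$. If we are in case (b) and the pair includes $v$, say $a=v$, then no member of $\mathcal F$ inside $T$ contains $b$. We can then set $w_b=0$ without changing $f$. In all other cases we use that $f$ is an affine function of $(w_a,w_b)$ when the other weights are fixed. We can then place the total weight $w_a+w_b$ on one of $a$ and $b$ without decreasing $f$. Either way the choice of $T$ is contradicted.

Since $\mathcal H$ is closed, $T$ is thus an edge, and $f(w)$ has at most $t$ non-zero terms. Each of these is a product of positive integers with sum at most $n$. In case (b) one of the integers is 1 and the others have sum at most $n-1$. This proves (a) and (b).

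For (c), put $c=(8/9)^{1/3}$. Every positive integer $y$ satisfies $y\le3^{y/3}c^{|y-3|}$. This is checked directly for $y\le3$. From then on, increasing $y$ by one multiplies the left-hand side by at most $4/3$ and the right-hand side by $(8/3)^{1/3}>4/3$. As $3^{-1/3}\le c$, a product of $k$ positive integers with sum $s\le n$ is therefore at most

$$3^{s/3}c^{|s-3k|}\le3^{n/3}c^{\,n-s}c^{|s-3k|}\le3^{n/3}c^{|n-3k|}.$$

For $|k-n/3|\ge d$ this is at most $3^{n/3}(8/9)^d$. $\square$

For a family of maximal edges the lemma applies with $t=1$.

### 5.2 Procedure

Let $\mathcal H$ be closed. We start from constant variables and add bits whose audiences are always edges of $\mathcal H$. An edge is *produced* once it occurs as an audience with positive probability. By Lemma 3.5 we have a perfect model of $\mathcal I(\mathcal H)$ as soon as all edges have been produced.

To *exhaust* an edge $C$, we show $n$ bits to $C$ and fix a map from their $2^n$ joint values onto the edges contained in $C$. We then add one more bit, whose audience is the edge selected by this map. Each member of $C$ can compute its switch from its own value, and the other variables have switch 0. All edges inside $C$ are thus produced with $n+1$ bits.

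Put

$$d=\lceil\sqrt n\,\rceil,\qquad G=3^{n/3}(8/9)^d\ge1,$$

and define for every maximal edge $C$ the family

$$\mathcal D_C=\{\,C\setminus S\ \mid\ S\in\mathcal H,\ S\subseteq C,\ |C\setminus S|<2d\,\}.$$

Note that $\varnothing\in\mathcal D_C$. The procedure has four steps.

1. Exhaust every maximal edge with at least $n/3+d$ elements.

2. As long as some edges with at most $n/3-d$ elements have not been produced, exhaust an edge that contains as many of them as possible.

3. For every unordered pair of distinct sets $D,D'$ that belong to a common family $\mathcal D_C$, show one bit to one edge that contains $D\cup D'$. The value of this bit names either $D$ or $D'$ as the *winner* of the pair.

4. For every maximal edge $C$, add one bit as follows. Call $D\in\mathcal D_C$ a *champion* of $C$ if it wins against every other member of $\mathcal D_C$. The switch of $i$ is 1 iff $i\in C$ and $i$ does not belong to a champion of $C$.

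Each pair receives a single bit in Step 3, however many of the families $\mathcal D_C$ contain it. This sharing is what keeps the model small.

### 5.3 Correctness and size

**Theorem 5.2** *There is a function $e(n)=o(3^{n/3})$ with the following property. Let $\mathcal H$ be a closed hypergraph with $m$ maximal edges, of which $m_i$ contain the variable $i$. Then, $\mathcal I(\mathcal H)$ has a perfect model with*

$$\log|\Omega|\le m+e(n)\qquad\text{and}\qquad\log|\Omega_i|\le m_i+e(n)\quad\text{for all }i\in N .$$

*Proof.* We begin by showing that Step 4 is well defined. If $i\in D\in\mathcal D_C$, then $i$ has been shown the bit of every pair $D,D'$ with $D'\in\mathcal D_C\setminus\{D\}$. So $\xi_i$ determines whether $D$ is a champion of $C$, and the switch of $i$ is indeed a function of $\xi_i$.

Two different members of $\mathcal D_C$ cannot both win against each other, so $C$ has at most one champion. The audience is $C\setminus D$ if $D$ is the champion, and $C$ if there is none. In both cases it is an edge. The bits of Step 3 are independent and uniform, so every $D\in\mathcal D_C$ is the champion with positive probability. Step 4 therefore produces all edges $C\setminus D$ with $D\in\mathcal D_C$.

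Now consider an edge $S$ that was not produced in Steps 1 and 2, and a maximal edge $C\supseteq S$. We have $|C|<n/3+d$ and $|S|>n/3-d$. Hence $C\setminus S\in\mathcal D_C$, and $S$ is produced in Step 4. By Lemma 3.5 the procedure yields a perfect model.

We next count the bits. By Lemma 5.1(c), Step 1 exhausts at most $G$ edges. In Step 2, let $\mathcal F$ be the family of edges with at most $n/3-d$ elements that remain to be produced. By the same lemma, some edge contains at least $|\mathcal F|/G$ of them. After $\lceil nG\rceil$ rounds the number that remain is at most $2^n(1-1/G)^{nG}\le2^n\exp(-n)<1$, so Step 2 has ended by then. There are at most $(n+1)^{2d}$ sets with fewer than $2d$ elements, so Step 3 uses at most $(n+1)^{4d}$ bits. The first three steps together use at most

$$e(n)=(n+1)\big(G+\lceil nG\rceil\big)+(n+1)^{4d}$$

bits. This is $o(3^{n/3})$, because $n^2(8/9)^{\sqrt n}\to0$ and $(n+1)^{4d}=2^{O(\sqrt n\log n)}$.

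Step 4 adds $m$ bits, and the switch of $i$ is identically 0 for all but at most $m_i$ of them. The bounds now follow from Lemma 3.5. $\square$

### 5.4 The number of states

We can now state our main result.

**Theorem 5.3** *For $n\ge7$, and with $o(1)$ tending to 0 as $n\to\infty$,*

$$\tfrac13\,g(n-1)\ \le\ \log q(n)\ \le\ (1+o(1))\,g(n-1),$$

$$\tfrac13\,g(n)\ \le\ \log\sigma(n)\ \le\ (1+o(1))\,g(n).$$

*In particular, both $q(n)$ and $\sigma(n)$ are $2^{\Theta(3^{n/3})}$.*

*Proof.* The lower bounds are those of Corollary 4.6. Every stable semi-graphoid with a perfect model equals $\mathcal I(\mathcal H)$ for a closed hypergraph $\mathcal H$. For this hypergraph, parts (a) and (b) of Lemma 5.1 give $m\le g(n)$ and $m_i\le g(n-1)$. Theorem 5.2 then gives the upper bounds. $\square$

The same bounds hold if, instead of a perfect model, we ask only for a distribution with a prescribed stable part. Theorem 4.4 was proved under this weaker requirement, and a perfect model satisfies it.

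## 6 Complexity of Representation and Number of States

One might suspect that large models are needed only for relations whose own representation is long. In this section we show that this is not the case.

Let $\mathcal H_0$ be a code over at least two parts of a set $B$. Let $N$ be the union of $m\ge2$ disjoint copies $B_1,\ldots,B_m$ of $B$, called *blocks*, which carry copies $\mathcal H_1,\ldots,\mathcal H_m$ of $\mathcal H_0$. The *power* $\mathcal H_0^m$ consists of the sets $S_1\cup\cdots\cup S_m$ with $S_s\in\mathcal H_s$ for all $s$. It is a code over at least four parts, and hence rigid.

**Lemma 6.1** *We have $\mathrm{com}_{stab}(\mathcal I(\mathcal H_0^m))\le c\,m$, where $c$ depends only on $|B|$.*

*Proof.* Write $\mathcal I=\mathcal I(\mathcal H_0^m)$. Let $\mathcal D$ contain, for every block $B_s$,

(a) all triplets of $\mathcal I$ that involve only variables of $B_s$;

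(b) the triplets $\langle i,N\setminus B_s\,|\,B_s\setminus i\rangle$ for $i\in B_s$;

(c) the triplets $\langle U,V|L\rangle$ in which $L\subseteq B_s$ meets every edge of $\mathcal H_s$, and $U$ and $V$ are the sets of copies outside $B_s$ of two distinct elements of $B$.

There are at most $4^{|B|}+|B|+2^{|B|}|B|^2$ such triplets per block. Those in (b) belong to $\mathcal I$ because every edge has at least two elements in $B_s$. Those in (c) belong to $\mathcal I$ because every edge meets $L$. Since $\mathcal I$ is a stable semi-graphoid, $\mathrm{stab}(\mathcal D)\subseteq\mathcal I$.

For the converse it suffices, by symmetry and composition, to derive every triplet $\langle i,j|K\rangle\in\mathcal I$. An edge of the power is chosen independently in each block. There is therefore a block $B_s$ such that no edge of $\mathcal H_s$ contains $\{i,j\}\cap B_s$ and is disjoint from $L=K\cap B_s$. If $i,j\in B_s$, then $\langle i,j|L\rangle$ is of type (a), and strong union finishes the derivation. By symmetry we may now assume that $j\notin B_s$.

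Let $B_t$ be the block of $i$, and put $W=B_t\setminus(K\cup i)$. We claim that $\langle i,W|K\rangle\in\mathrm{stab}(\mathcal D)$ if $W\ne\varnothing$. If $t=s$, every edge through $i$ meets $L$. So $\langle i,W|L\rangle$ is of type (a), and strong union applies. If $t\ne s$, then $L$ meets every edge of $\mathcal H_s$. For each $w\in W$ we then obtain $\langle i,w|K\rangle$ from a triplet of type (c) by symmetry, decomposition and strong union. Composition gives the claim.

If $j\in W$, decomposition now yields $\langle i,j|K\rangle$. Otherwise $j\notin B_t$, and a triplet of type (b) gives $\langle i,j|WK\rangle$ by decomposition and strong union. For $W=\varnothing$ this is the required triplet. For $W\neq\varnothing$ we apply contraction with the claim, followed by decomposition. $\square$

**Theorem 6.2** *For every $\varepsilon>0$ there is a constant $c$ such that, for infinitely many $n$, some stable semi-graphoid $\mathcal I$ on $n$ variables has the following properties:*

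- *$\mathcal I$ has a perfect model, and $\mathrm{com}_{stab}(\mathcal I)\le cn$;*
- *in every distribution with stable part $\mathcal I$, every variable has at least $2^{3^{(1-\varepsilon)n/3}}$ states.*

*Proof.* Fix an integer $b\ge2$ with $b>1/\varepsilon$, and let $\mathcal H_0$ be a parity code over $b$ parts of size 3. It has $3^{b-1}$ edges, and each element lies in a third of them. The power $\mathcal H_0^m$ has $n=3bm$ variables, each of which lies in $3^{(b-1)m-1}$ edges. For large $m$ this number is at least $3^{(1-\varepsilon)n/3}$. The theorem follows from Lemma 3.5, Theorem 4.4 and Lemma 6.1. $\square$

Small blocks already show the effect. Let $B=\{u,u',v,v'\}$, with parts $\{u,v\}$ and $\{u',v'\}$ and with edges $\{u,u'\}$ and $\{v,v'\}$. Call the two elements of such an edge *twins*. In this case nine triplets per block suffice:

- the triplet $\langle uu',vv'|\varnothing\rangle$;
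- the four triplets $\langle a,N\setminus a\bar a\,|\,\bar a\rangle$, where $a$ is in the block and $\bar a$ is its twin;
- the four triplets $\langle U,U'|L\rangle$, where $L$ contains one element of each edge of the block, and $U$ and $U'$ are the unprimed and the primed variables outside the block.

To see this, note that $\langle i,j|K\rangle$ belongs to the relation in just three situations. Either $i$ and $j$ lie in different edges of one block, or $K$ contains the twin of $i$ or of $j$, or $K$ contains a set $L$ from a block that holds neither $i$ nor $j$. The first two situations are covered directly by the first five triplets. In the third we may assume that $\bar\imath\notin K$. We obtain $\langle i,\bar\imath|K\rangle$ from one of the last four triplets and, if $j\ne\bar\imath$, apply contraction with $\langle i,j|\bar\imath K\rangle$.

With ten blocks we have a relation on 40 variables that is generated by 90 stable statements. In every distribution of which it is the stable part, each of the 40 variables has at least $2^{512}$ states.

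## 7 Conclusion

We studied how large a distribution must be to realise a given stable independence relation, and found that the worst case on $n$ variables is $2^{\Theta(3^{n/3})}$ states. For the relations of rigid hypergraphs we obtained the exact number of states of every set of variables. We also showed that a linear number of stable statements can force nearly the worst-case growth, so that the complexity of a representation says little about the size of its models. Our bounds leave a factor $3+o(1)$ in the exponent undetermined. Closing this gap would require a finer analysis of edges that differ in a single variable, since such edges can share part of their randomness.
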